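# Characterizing Query-Optimal Learnability of Circuit Expressions, Kolmogorov-Easy and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcázar and Buhrman proved that Kolmogorov-easy circuit expressions are learnable in polynomial time from membership queries if and only if NE search problems are solvable in linear exponential time. We show that this same hypothesis is equivalent to learning them with exactly the minimum number of queries, for every bound on the number of rounds. It is also equivalent to learning *every* NP-recognizable class of expressions in time polynomial in its rank, whatever the Kolmogorov complexity of its members. Slightly stronger learning statements imply P=NP or $\mathrm{E}=\mathrm{E}^{\mathrm{NP}}$.

## 1 Results

This note strengthens both directions of a known equivalence between a learning problem and a hypothesis on exponential time, and then locates some limits to further strengthening.

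Circuit expressions, due to Watanabe and Gavaldà [WG94], are built from Boolean circuits by the regular operations. A circuit with $\ell\ge 0$ inputs denotes the set of words of length $\ell$ that it accepts. The bit $e(x)$, telling whether $x$ belongs to the language of the expression $e$, is computable in polynomial time.

An expression is Kolmogorov-easy if it can be printed in polynomial time from a seed of logarithmic length. Balcázar, Buhrman and Hermo [BBH95] learned these expressions from membership queries with the help of an NP oracle. Balcázar and Buhrman replaced the oracle by *hypothesis Q* of Allender and Watanabe [AW90]. It asserts that every nondeterministic machine running in time $2^{O(|z|)}$ on input $z$ has a deterministic companion, also running in time $2^{O(|z|)}$, that prints an accepting computation whenever there is one.

**Theorem 1** ([BB95]) *Q is equivalent to the polynomial-time learnability of Kolmogorov-easy circuit expressions from membership queries.*

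The learner behind this theorem separates the candidates pair by pair. Its number of queries may be far from optimal, and is squared when the queries are made nonadaptive. It also needs a short seed for every candidate, and [BB95] point out that their argument stops at Kolmogorov-easy expressions.

One might expect that removing these restrictions requires more than Q. Minimizing the number of queries is NP-hard even for a class given as a table [HR76], and the general conversion of polynomial query bounds into polynomial time bounds uses a $\Sigma_2^p$ oracle [KL00]. We show that Q suffices for exact optimality, and also for many classes of exponential size.

We first fix the model. Let $X_n$ be the set of binary words of length at most $n$. An *NP class* is a sequence of nonempty sets $C_n$ of circuit expressions, of size polynomial in $n$, such that $\{\langle 0^n,e\rangle : e\in C_n\}$ is in NP. Its *concepts* are the functions $X_n\to\{0,1\}$ defined by these expressions. We ignore finitely many values of $n$ when convenient.

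A learner receives $0^n$, asks for values of an unknown target concept, and outputs an expression that agrees with the target on $X_n$. A *round* is a list of queries asked together, and a nonadaptive learner uses one round. An *equivalence query* submits an expression and receives either YES or a word of $X_n$ on which it is wrong. A learner is *proper* if its output and its equivalence queries belong to $C_n$. Unless we say otherwise, learners are deterministic and use membership queries only.

For rational $a>0$, let $K^a_n$ consist of the expressions that a fixed efficient universal machine prints within $n^a$ steps from seeds of at most $a\log n$ bits. Learnability in Theorem 1 means learnability of $K^a$ for every $a$. A *threshold gate* is the standard circuit for a test $\sum_i w_ix_i\ge\theta$, with positive integer weights written in binary.

We measure a class in three ways.

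* $N(n)$ is the number of concepts.
* The *rank* $r(n)$ is the minimum, over all fields, of the rank of the matrix $(c(x))$, with a row for each concept and a column for each $x\in X_n$. The field may depend on $n$ and is not given to the learner.
* An *eluder sequence* is a sequence of triples $(x_i,c_i,c'_i)$ in which the concepts $c_i,c'_i$ agree on $x_1,\dots,x_{i-1}$ and differ on $x_i$. The *eluder dimension* $d(n)$ is the greatest length of such a sequence. This is the Boolean case of a notion of Russo and Van Roy [RV13].

For an eluder sequence, the matrix $(c_i(x_j)-c'_i(x_j))$ is triangular with diagonal entries $\pm1$. Hence $d\le r\le N$. Our main theorem is the following.

**Theorem 2** *These statements are equivalent.*

*(a) Q holds.*

*(b) For every NP class and every bound $\rho(n)\ge1$ computable in time polynomial in $n$, there is a proper $\rho(n)$-round learner that runs in time polynomial in $n+N(n)$ and whose worst-case number of queries is exactly the minimum over all $\rho(n)$-round learners, however slow.*

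*(c) Every NP class has a nonadaptive learner that makes $r(n)$ queries and runs in time polynomial in $n+r(n)$.*

*(d) Every NP class that is properly learnable in polynomial time from membership and equivalence queries is properly learnable from membership queries alone, in time polynomial in $n+d(n)$.*

*(e) For some $a>0$, the threshold gates in $K^a$ are learnable in polynomial time.*

For $K^a$ and its NP subclasses, (b) gives optimal learning in polynomial time. The proof shows that even the nonadaptive learner makes at most $N-1$ queries.

Statements (c) and (d) go beyond Kolmogorov-easy targets. For instance, the exclusive-ors of arbitrary subsets of $K^a_n$, written as circuit expressions, form an NP class of polynomial rank. It has $2^{n^{\Omega(1)}}$ concepts, so most of them have no short description, even without a time bound. Here $r\le\log_2N$, so the learner of (c) is again exactly optimal.

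We use Q through the following lemma. Its role will be to find an extremal object by trying all values of a small numerical parameter, as in the census technique of [HIS85]. For a tuple $u$ of natural numbers, let $\|u\|$ be two plus the sum of its entries.

**Lemma 3** *Assume Q. Let $R(u,y)$ relate tuples $u$ of a fixed arity to words $y$ of length polynomially bounded in $\|u\|$, and let it be decidable in time polynomial in $\|u\|$. Then, in deterministic time polynomial in $\|u\|$, one can find $y$ with $R(u,y)$ or determine that none exists.*

**Proof:** In binary, $u$ has length $\Theta(\log\|u\|)$. The machine that guesses and checks $y$ therefore runs in linear exponential time. Run its deterministic companion with a clock, and check the result. $\square$

Conditions such as $e\in C_n$ are allowed in $R$, since their certificates can be included in $y$. Also, $R$ may recompute from $u$ the answer to an earlier use of the lemma. Each such nesting may raise the running time to a constant power, so we can afford only constant depth. In particular, we cannot build a long object by repeatedly asking for one more piece.

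**Proof of Theorem 2:** *(a) implies (b).* For $j=1,2,\dots$, use Lemma 3 with parameters $(n,j)$ to ask for $j$ expressions of $C_n$, together with a word of $X_n$ separating each pair. The last successful call reveals $N$ and gives one expression for each concept, say $e_1,\dots,e_N$. This list can be recomputed from $(n,N)$.

A *strategy* is a rooted tree whose inner nodes carry lists of words, whose edges carry vectors of answers, and whose leaves carry indices. It is *correct* if, for every $i$, the answers of $e_i$ lead to a leaf labelled $i$. The runs of any $\rho(n)$-round learner on the $N$ concepts form a correct strategy with $N$ leaves and depth at most $\rho(n)$.

Prune this strategy as follows. At each inner node, let $V$ be the set of concepts that reach it. Scan the node's list, and delete each word that does not refine the partition of $V$ induced by the preceding words. The resulting partition of $V$ is unchanged. Then contract every node whose list has become empty.

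Pruning increases neither the rounds nor the queries on any target. Afterwards, a node with $k$ children carries between $1$ and $k-1$ words. The sum of $k-1$ over the inner nodes is $N-1$. Thus the *whole tree* carries at most $N-1$ words, and has a description of length polynomial in $n+N$. (For one round this is Bondy's theorem [Bon72].)

For each $q<N$ and $s<N^2$, apply Lemma 3 with parameters $(n,N,q,s)$. Ask for a correct strategy within this length bound, of depth at most $\rho(n)$, that makes at most $q$ queries on each $e_i$ and at most $s$ queries summed over all $i$. These conditions are checked by running the strategy on $e_1,\dots,e_N$. Some pair $(q,s)$ succeeds, since we can prune the one-round strategy that asks all of $X_n$.

Take the lexicographically least successful pair, follow its strategy, and output the expression $e_i$ reached. By the pruning argument, no $\rho(n)$-round learner has a smaller worst case. The choice of $s$ gives more: no such learner saves a query on one target without spending more on another.

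*(a) implies (c).* We first find the field. A minor of order $j$ is specified by $j$ expressions of $C_n$ and $j$ words of $X_n$. Its value is an integer of absolute value at most $j!$, computable in polynomial time. For $j=0,1,2,\dots$, carry out the following steps with Lemma 3.

1. Ask for a nonzero minor $\Delta$ of order $j+1$. If there is none, stop with the field $\mathbb{Q}$.
2. Ask for the prime factorization of $|\Delta|$, with certificates of primality [Pra75].
3. For each prime factor $p$, ask for a minor of order $j+1$ that is not divisible by $p$. If there is none, stop with the field $\mathbb{F}_p$.

The first two steps have parameters $(n,j)$. The third has parameters $(n,j,i)$, where $i$ is the position of $p$ in the factorization. So all parameters are polynomial in $n+j$, even when $p$ is large, and the nesting has depth three.

If we stop at $j$, the rank over the chosen field is at most $j$. Conversely, suppose that the rank over some field is at most $j$. Then either all minors of order $j+1$ are zero, or the characteristic of that field is a prime dividing all of them, including $\Delta$. In both cases we stop. Hence we stop exactly at $j=r$, with a field $\mathbb{F}$ over which the rank is $r$.

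One further call, again of depth at most three, gives expressions $e_1,\dots,e_r$ and words $x_1,\dots,x_r$ whose minor is nonzero in $\mathbb{F}$. The rows $e_i$ are a basis of the row space, so the target is $c=\sum_i\alpha_ie_i$ on all of $X_n$. Query $x_1,\dots,x_r$ and solve for the $\alpha_i$. These have polynomially many bits; over $\mathbb{Q}$ this follows from Cramer's rule. For each length $\ell\le n$, build a circuit that tests whether $\sum_i\alpha_ie_i(x)=1$ in $\mathbb{F}$. Output the union of these circuits.

*(a) implies (d).* Call $T\subseteq X_n$ a *test set* if any two concepts that agree on $T$ are equal. For $j=1,2,\dots$, ask Lemma 3 for an entire eluder sequence of length $j$. The last successful call gives a sequence of length $d$ (take the empty sequence if the first call fails). Its words form a test set $T$, because two distinct concepts agreeing on $T$ would extend the sequence.

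Query the target on $T$ and simulate the given learner, forwarding its membership queries. When it asks an equivalence query $h\in C_n$, compare $h$ with the target on $T$. A disagreement is a valid counterexample. If there is none, the correct answer is YES.

*Each of (b), (c), (d) implies (e).* The class $K^a$ can be listed in polynomial time. It is therefore an NP class with $d$, $r$ and $N$ polynomially bounded, and it is properly learnable by trying each of its members as an equivalence query. So each of the three statements makes every $K^a$ learnable in polynomial time, which gives (e).

*(e) implies (a).* We use the indistinguishability argument of [BB95], with Subset Sum in place of satisfiability. Let $M$ be an NE machine and $z$ an input. The reductions of [Coo71, Kar72] produce, in time $2^{O(|z|)}$, positive integers $w_1,\dots,w_m,\theta$ such that $M$ accepts $z$ if and only if $\sum_i w_ix_i=\theta$ has a solution $x\in\{0,1\}^m$. Every solution yields an accepting computation in time $2^{O(|z|)}$.

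Let $g$ and $g'$ be the gates with these weights and thresholds $\theta$ and $\theta+1$. They differ exactly on the solutions. Each is printed in time $2^{O(|z|)}$ from a seed of $|z|+O(1)$ bits. So for a large enough constant $k$ and $n=2^{k(|z|+1)}$, we have $m\le n$ and $g,g'\in K^a_n$.

Run the learner on $0^n$ with target $g$, which takes time $2^{O(|z|)}$. If none of its queries is a solution, it has the same run and output on $g'$. Then $g$ and $g'$ agree on $X_n$, and no solution exists. Thus, whenever $M$ accepts $z$, we find a solution among the queries. $\square$

Statement (b) compares deterministic learners only. Could a slow learner still save queries over a fast one when both may be randomized, or both quantum? Under Q, its advantage is at most an inverse polynomial in the probability of success.

**Theorem 4** *Assume Q. Every NP class has a randomized learner that, given $n$, $q$ and $k\ge1$, runs in time polynomial in $n+N(n)+k$, makes at most $q$ queries, and succeeds on every target with probability at least $p-1/k$. Here $p$ is the supremum of the worst-case success probabilities of all randomized $q$-query learners, with no time bound. The same holds with "quantum" in place of "randomized".*

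**Proof:** Compute $e_1,\dots,e_N$ as before, and regard the output of a learner as an index. By (b) we may assume $q<N$. Put $\delta=1/(5k)$.

We claim that every $q$-query learner can be replaced, losing at most $\delta$ on each target, by one with a description of length polynomial in $n+N+k$. Moreover, given such a description, we can run the learner in polynomial time, and can deterministically estimate its worst-case success probability to within $\delta$ in polynomial time.

Granting the claim, use Lemma 3 to find the largest $j\le5k$ for which some description has an estimate of at least $j\delta$, and run that description. Some learner succeeds with probability at least $p-\delta$, so some description has an estimate of at least $p-3\delta$. Thus $j\delta\ge p-4\delta$, and we succeed with probability at least $p-5\delta$.

A randomized learner is a distribution on strategies that need not be correct. Each can be restricted to its runs on the $N$ concepts and pruned as above. Now sample from the distribution, as in [LY94]. By Hoeffding's inequality and a union bound, the uniform distribution on some list of $O(\delta^{-2}\log 2N)$ strategies preserves all $N$ success probabilities to within $\delta$. We may take the length of the list to be a power of two. This list is the required description.

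For quantum learners we follow the Gram matrices of the states, as in [BSS03], and in addition reduce the number of words queried. Write a query in the usual phase form
$$|y\rangle|w\rangle\mapsto(-1)^{c(y)}|y\rangle|w\rangle,\qquad y\in X_n\cup\{\bot\},\quad c(\bot)=0,$$
and defer measurements to the end.

Fix a query step $t$. Let $\sum_y|y\rangle\psi_{i,y}$ be the state just before it when the target is $e_i$. Let $G_y$ be the Gram matrix of $\psi_{1,y},\dots,\psi_{N,y}$, and let $D_y$ be the diagonal matrix with entries $(-1)^{e_i(y)}$. The Gram matrices of the $N$ states before and after the query form the pair
$$\sum_y\,(G_y,\;D_yG_yD_y).$$
Pairs of Hermitian $N\times N$ matrices form a real space of dimension $2N^2$. By Carathéodory's theorem for cones, this sum equals $\sum_{y\in Y_t}\lambda_y(G_y,D_yG_yD_y)$ for a list $Y_t$ of at most $2N^2$ elements and some $\lambda_y\ge0$.

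Choose vectors $v_{1,y},\dots,v_{N,y}\in\mathbb{C}^N$ with Gram matrix $\lambda_yG_y$. The new states $\sum_{y\in Y_t}|y\rangle v_{i,y}$ have the same Gram matrices as the old ones, both before and after the query. Representing $y$ by its position in $Y_t$ puts the new states, for all $t$, in one register of $O(\log 2N)$ qubits.

Two families of vectors with equal Gram matrices are related by an isometry of their spans. The original learner preserves Gram matrices between queries. So a unitary, independent of $i$, takes the new states after query $t$ to the new states before query $t+1$. Before the first query all entries of the Gram matrix are $1$, so the new states coincide and can be prepared by a unitary. After the last query, the original $N$-outcome measurement transfers to the span of the new states. By Naimark's theorem it can be implemented by a unitary with $\lceil\log N\rceil$ additional qubits, followed by a measurement of those qubits.

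We now have $q+1\le N$ unitaries on $O(\log 2N)$ qubits. Each can be approximated to within $\delta/(2N)$, up to a global phase, by a circuit of size polynomial in $N+k$ over a fixed universal gate set [NC00, Section 4.5]. This changes each success probability by at most $\delta$.

The description consists of these circuits and the lists $Y_t$. To make query $t$, look up the word in $Y_t$, call the oracle, and undo the lookup. The state space has polynomial dimension, so the success probabilities can be estimated by direct simulation. This proves the claim. $\square$

How much further can Theorem 2 be pushed? There are two natural ways to lower the dimension in (d). Let $d_0(n)$ be the greatest length of an eluder sequence in which all the $c'_i$ are the same concept; this is the variant studied in [FRSX21, LKFS22]. Let $\tau(n)$ be the size of a smallest test set. Both are at most $d(n)$. One could also try to combine the optimality of (b) with the running time of (c).

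Each of these changes yields a stronger collapse. The first shows where P=NP enters, a consequence that [BB95] asked about for Kolmogorov-easy expressions.

**Theorem 5**

*(i) Statement (d) with $d_0$ in place of $d$ is equivalent to P=NP.*

*(ii) Statement (d) with $\tau$ in place of $d$ implies $\mathrm{E}=\mathrm{E}^{\mathrm{NP}}$.*

*(iii) If every NP class has a learner that attains the minimum worst-case number of queries in time polynomial in $n+r(n)$, then P=NP.*

**Proof:** The concepts defined below are zero on all words not mentioned. Each is represented by an expression computed in polynomial time from its parameters. For values of $n$ not mentioned, the class has only the empty concept. We write $\phi[i]$ for the $i$th bit of $\phi$.

*(i)* Suppose P=NP. As long as two expressions of $C_n$ fit the answers received and differ on some word of $X_n$, find such a word and query it. One of the two differs from the target there. So the queries form an eluder sequence in which every $c'_i$ is the target, and there are at most $d_0$ of them. At the end, find and output an expression of $C_n$ that fits the answers.

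For the converse we use Li's two-source extractor [Li23, Theorem 1.6]. It provides an integer $\gamma$ and a polynomial-time function $F:\{0,1\}^m\times\{0,1\}^m\to\{0,1\}$ that, for large $m$, is not constant on any product $A\times B$ with $|A|=|B|=L=m^\gamma$.

Let $m=\lfloor n/2\rfloor$. Read each $\phi\in\{0,1\}^m$ as the code of a circuit with at most $m$ inputs, invalid codes denoting the constant zero. For $w\in\{0,1\}^m$, let $\phi(w)$ be its value on the appropriate prefix of $w$. For each $\phi$ and each bit $b$, define
$$c_{\phi,b}(1^i)=\phi[i]\quad(1\le i\le m),$$
$$c_{\phi,b}(\psi w)=F(\phi,\psi)\oplus\big(b\wedge[\psi=\phi]\wedge\psi(w)\big)\quad(|\psi|=|w|=m).$$
This NP class is properly learnable in polynomial time: read $\phi$ with $m$ membership queries, and ask one equivalence query about $c_{\phi,0}$.

We show that $d_0<m+8L$. Suppose that $(x_i,c_i,c^*)$ is an eluder sequence of length $m+8L$. The concepts $c_i$ are distinct, so each $\phi$ occurs among them at most twice. The columns of the words $x_i$ are distinct and nonzero. Since the column of $\psi w$ depends only on $\psi$ and $\psi(w)$, each prefix $\psi$ occurs at most twice.

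Discard the terms whose words are among $1^1,\dots,1^m$, leaving at least $8L$ terms. Among the first $4L$ remaining words, there are $2L$ on which $c^*$ takes the same value $v$. Let $B$ consist of $L$ distinct prefixes $\psi$ of these words. The next $4L$ concepts involve at least $2L$ distinct strings $\phi$; let $A$ consist of $L$ of them outside $B$. These later concepts agree with $c^*$ on all the earlier words. As $A$ and $B$ are disjoint, it follows that $F=v$ on $A\times B$, a contradiction.

The assumption therefore gives a polynomial-time learner using membership queries alone. Given a circuit $\phi$, run this learner with $n=2|\phi|$ and target $c_{\phi,0}$. If $\phi$ is satisfiable, the learner must distinguish the target from $c_{\phi,1}$, so it queries a word $\phi w$ with $\phi(w)=1$. This decides circuit satisfiability in polynomial time.

*(ii)* Let $M$ be an NE machine. For an input $z$, let $\nu$ be the integer with binary expansion $1z$. Put $m=(2\nu)^k$ and $n=m+1$, where the constant $k$ is large enough that the choice sequences of $M$ on $z$ can be padded to $m$ bits. Note that $n$ determines $z$. For $\theta\in\{0,1\}^m$ and a bit $b$, define
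$$c_{\theta,b}(1^i)=\theta[i]\quad(1\le i\le m),$$
$$c_{\theta,b}(0w)=b\wedge[w\text{ is accepting}]\wedge[w\le\theta]\quad(|w|=m),$$
where the order is lexicographic. As in (i), this NP class is properly learnable with membership queries and one equivalence query.

Let $w^*$ be the first accepting sequence, if there is one. The words $1^1,\dots,1^m$, together with $0w^*$ when it exists, form a test set. Thus $\tau\le n$, and the assumption gives a polynomial-time learner. On target $c_{\theta,0}$ it must query some $0w$ with $w$ accepting and $w\le\theta$, whenever such a $w$ exists. Binary search on $\theta$ now finds $w^*$ in time $2^{O(|z|)}$.

Finding first accepting sequences gives $\mathrm{E}=\mathrm{E}^{\mathrm{NP}}$ [IT89]. Indeed, let $M$ guess the oracle answers of an $\mathrm{E}^{\mathrm{NP}}$ computation, coding YES by $0$, and then guess and verify a certificate for each YES. Its first accepting sequence carries the correct answers.

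*(iii)* It is NP-complete to decide whether a graph $G$ on an even number $v$ of vertices has a vertex cover of size $v/2$, by the usual padding of Vertex Cover [Kar72]. Let $t=v^2+1$ and $n=\binom v2+tv$, and let $tG$ consist of $t$ disjoint copies of $G$.

Let $S$ be either empty or an edge of $tG$. On the words $1^1,\dots,1^n$, the concept $c_{G,S}$ lists the adjacency table of $G$, followed by the characteristic vector of $S$ on the $tv$ vertices of $tG$. Take all these concepts for the graphs $G$ that have a cover of size $v/2$. This is an NP class of rank at most $n$.

A learner with no time bound can read $G$ and query such a cover in each copy. If it receives a positive answer, it queries the other vertices of that copy. So the minimum worst-case number of queries is at most $tv/2+v^2$, which is less than $t(v/2+1)$.

On target $c_{G,\emptyset}$, every learner must query an endpoint of each edge $S$ of $tG$, to exclude $c_{G,S}$. Hence, in some copy, the vertices queried by an optimal learner form a cover of size at most $v/2$. Given an arbitrary $G$, run the assumed learner on $c_{G,\emptyset}$ with a polynomial clock, and accept if such a cover appears. This decides the problem in polynomial time. $\square$

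To conclude, give all machines access to a common oracle and allow oracle gates in circuits, as in [BB95]. The derivations of (b), (c) and (d) from Q remain valid, as do parts (i) and (ii) of Theorem 5. This shows that no relativizing proof can replace $d$ by $d_0$ or by $\tau$ in the main theorem.

**Corollary 6** *There is an oracle relative to which statements (a)–(d) of Theorem 2 hold, while (d) fails both with $d_0$ and with $\tau$ in place of $d$.*

**Proof:** Impagliazzo and Tardos [IT89] give an oracle relative to which Q holds and $\mathrm{E}\ne\mathrm{E}^{\mathrm{NP}}$. Relative to it, also $\mathrm{P}\ne\mathrm{NP}$. Apply the relativized implications just listed. $\square$
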